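# THE RESIDUAL OF A K-STEP ARNOLDI METHOD HAS NO FALSE MINIMA OVER THE COMPLEX FIELD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Implicitly restarted Arnoldi methods regard the residual $r$ of a $k$-step factorization as a function of the starting vector and search for a zero of that function. We ask whether $\|r\|$ can have a local minimum with a positive value. When complex starting vectors are allowed it cannot, for any square matrix and any $k$: every stationary point with $r\ne0$ has a direction of negative curvature. False minima are also absent for the Frobenius norm of the residual on complex subspaces, with or without a bound on the rank of the residual. Without that bound, and for $\|A\|\le1$, a residual of spectral norm $\sigma$ forces a slope or a negative curvature of size at least $(\sigma/9)^{2k}$. The exponent is sharp. Among real starting vectors, false minima occur for every $k$, even when the eigenvalues are real and simple. We also examine descent by polynomial filters. Degree $2k$ suffices for Hermitian matrices, and no fixed degree suffices in general. Nevertheless, in exact arithmetic, one suitably distributed random complex shift drives the mean square residual to zero for every matrix.

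**Key words:** Arnoldi method, invariant subspace, local minimum, strict saddle, polynomial filter.

**AMS subject classification:** 65F15, 15A18, 90C26

## 1. Introduction

A few eigenvalues of a large nonsymmetric matrix $A$ are commonly computed from an Arnoldi factorization

$$AV=VH+re_k^T,\qquad V^*V=I_k,\qquad V^*r=0, \tag{1.1}$$

in which $H$ is upper Hessenberg. Sorensen [16] proposed to hold $k$ fixed, to view $r$ as a function $r(v)$ of the starting vector $v=Ve_1$, and to alter $v$ until $r(v)$ vanishes. He identified the zeros of this function with the vectors that generate $k$-dimensional invariant subspaces. He also showed how $p$ implicit QR steps replace $v$ by $\psi(A)v$, where $\psi$ is a polynomial filter of degree $p$.

Later analysis has concentrated on the filters. Exact shifts converge for symmetric matrices under a mild condition on $v$ [2], but they can fail for nonsymmetric ones [9]. The bounds for general filters in [4, 13] depend on the separation of the spectrum and on the nonnormality of $A$.

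This paper returns to the function itself. Call a local minimum of $\|r(v)\|$ *false* if its value is positive. Does the Arnoldi residual have false minima? For a Hermitian matrix one can measure progress by the trace of $H$. For a general matrix the residual, which is the backward error of the computed subspace, is the natural substitute. A false minimum would be a factorization that is not converged and that no small change of $v$ could improve. We show that over the complex field there is none, even if $A$ is defective or derogatory.

Section 2 expresses the residual as a function of a subspace and constructs variations that preserve the Krylov structure. Section 3 proves the minimum principle. Section 4 gives a quantitative form of it for unconstrained subspaces. Section 5 examines descent by filters of fixed degree, and Section 6 shows that the principle fails for real starting vectors.

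The case $k=1$ is known. Burke, Lewis and Overton [7] proved that the smallest singular value of $A-zI$ has no positive local minimum in $z$. Shen [15] obtains descent from stationary points of the Rayleigh residual by choosing the phase of a null vector, and the same device is used here. In complex geometry this type of argument goes back to Bott [6] and Griffiths [10]. It relies on a strict positivity that holds for $k=1$ and is lost when $1<k<n-1$. For such $k$ one must also keep the subspace a Krylov subspace. We handle both difficulties by comparing two rational functions, one attached to the subspace and one to its complement. Our coordinates are those of Stewart's Riccati equation [17]. The subspace residual has been used as a merit function for symmetric matrices in [1].

The results on false minima need no assumption on the spectrum. They do not say which invariant subspace a descent will reach. Arithmetic is exact throughout.

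## 2. The Residual of a Subspace

Let $A\in\mathbf C^{n\times n}$ and $1\le k<n$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^*Y$. A vector $v$ is *admissible* if

$$\mathcal K_k(A,v)=\operatorname{Span}\{v,Av,\dots,A^{k-1}v\}$$

has dimension $k$. The Arnoldi process started from $v/\|v\|$ then gives (1.1) with $H$ unreduced. The admissible vectors form an open set, on which $\|r(v)\|^2$ is a smooth function of the real and imaginary parts of $v$.

Let $\mathcal S$ be any subspace of dimension $k$. Choose a unitary matrix $(V,U)$ with $\operatorname{Range}(V)=\mathcal S$, and put

$$(V,U)^*A(V,U)=\begin{pmatrix}H&M\\R&K\end{pmatrix},\qquad f(\mathcal S)=\|R\|_F^2. \tag{2.1}$$

The subspace is invariant exactly when $f(\mathcal S)=0$. For the factorization (1.1) we have $R=U^*re_k^T$ and $f(\mathcal S)=\|r\|^2$.

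Let $\mathcal G_b$ be the set of $k$-dimensional subspaces with $\operatorname{rank}R\le b$. Then $\mathcal G_1$ consists of the ranges of all factorizations (1.1), where $H$ may be reduced [18]. The set $\mathcal G_b$ contains the ranges of block Arnoldi factorizations with block size $b$, and $\mathcal G_k$ is the whole Grassmann manifold.

The subspaces near $\mathcal S$ are $\mathcal S(X)=\operatorname{Range}(V+UX)$ with $X$ small. Orthonormal bases of $\mathcal S(X)$ and its complement are

$$(V+UX)(I+X^*X)^{-1/2},\qquad (U-VX^*)(I+XX^*)^{-1/2}.$$

In these bases the residual is $(I+XX^*)^{-1/2}F(X)(I+X^*X)^{-1/2}$, where

$$F(X)=R+LX-XMX,\qquad LX\equiv KX-XH. \tag{2.2}$$

Expanding its squared norm gives

$$f(\mathcal S(X))=f(\mathcal S)+2\operatorname{Re}\langle R,LX\rangle+Q(X)+O(\|X\|^3), \tag{2.3}$$

with

$$Q(X)=q(X)-2\operatorname{Re}\langle R,XMX\rangle,\qquad q(X)=\|LX\|_F^2-\|X^*R\|_F^2-\|RX^*\|_F^2.$$

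If $X(t)=tX+O(t^2)$ is holomorphic in the complex variable $t$, it follows that

$$f(\mathcal S(X(t)))=f(\mathcal S)+2\operatorname{Re}\big(t\langle R,LX\rangle\big)+\operatorname{Re}(\omega t^2)+|t|^2q(X)+O(|t|^3) \tag{2.4}$$

for some $\omega\in\mathbf C$. The term $\operatorname{Re}(\omega t^2)$ can always be made nonpositive by a choice of the phase of $t$.

The first lemma supplies curves along which the rank of the residual is constant.

**LEMMA 2.5.** *Suppose that $\mathcal S$ contains no eigenvector of $A$, and that $LX=YR+RZ$ for some square matrices $Y,Z$. Then there is a holomorphic curve $X(t)=tX+O(t^2)$ with $\operatorname{rank}F(X(t))=\operatorname{rank}R$ for small $t$.*

*Proof.* The matrices with the same rank as $R$ form a complex manifold $\mathcal M$, whose tangent space at $R$ is $\mathcal T=\{YR+RZ\}$. Let $N$ be orthogonal to $\mathcal T$ and to the range of $L$. Then

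$$RN^*=0,\qquad HN^*=N^*K.$$

The range of $N^*$ is therefore invariant under $H$ and annihilated by $R$. If $N\neq0$, this range contains an eigenvector $y$ of $H$ with $Ry=0$, and $Vy$ is an eigenvector of $A$. Hence $N=0$.

Since $L$ is the derivative of $F$ at $0$, this says that $F$ is transversal to $\mathcal M$ there. By the holomorphic implicit function theorem, $F^{-1}(\mathcal M)$ is a complex manifold near $0$ with tangent space $\{X:LX\in\mathcal T\}$. Each tangent vector is the velocity of a holomorphic curve in it. □

A Krylov subspace with $r\ne0$ satisfies the first hypothesis, because an eigenvector of an unreduced Hessenberg matrix has a nonzero last component. The second lemma converts the resulting curves into curves of starting vectors.

**LEMMA 2.6.** *Let $v$ be an admissible unit vector with $r(v)\ne0$, and let $\mathcal S=\mathcal K_k(A,v)$. Let $X(t)$ be holomorphic, with $X(0)=0$ and $\operatorname{rank}F(X(t))=1$. Then for small $t$ there is a holomorphic curve of admissible vectors $v(t)$ with $v(0)=v$ and $\mathcal K_k(A,v(t))=\mathcal S(X(t))$.*

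*Proof.* Use the Arnoldi basis $V$. Put $W=V+UX(t)$, $B=H+MX(t)$ and $F=F(X(t))$, so that

$$AW=WB+UF.$$

The row $c(t)^T=r^*UF$ is holomorphic, and $c(0)^T=\|r\|^2e_k^T$. Since $F$ has rank one, $F$ and $c(t)^T$ have the same null space for small $t$.

Let $C(t)$ have rows $c(t)^TB^j$, $0\le j<k$. Since $H$ is unreduced, $C(0)$ is nonsingular and the first $k-1$ entries of $C(0)e_1$ vanish. Set $y=C(t)^{-1}C(0)e_1$ and $v(t)=Wy$. Then $FB^jy=0$ for $j\le k-2$, and so

$$A^jv(t)=WB^jy\in\mathcal S(X(t)),\qquad 0\le j\le k-1.$$

Finally, $v(0)=v$, so $v(t)$ is admissible for small $t$. □

## 3. A Minimum Principle

If the Sylvester equation $LX=-R$ has a solution, that solution is the Newton direction for (2.2), and it reduces $f$. The difficulty arises when $L$ is singular. For $k=1$ every null vector $X\ne0$ has $q(X)<0$, since $\|RX^*\|_F=\|R\|\|X\|$. For larger $k$ a null vector may have $X^*R=0$ and $RX^*=0$, so it must be selected with care.

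Assume $R\ne0$. Let $\sigma=\|R\|$, and choose unit vectors $u,w$ with $Rw=\sigma u$ and $R^*u=\sigma w$. Wherever the inverses exist, define

$$x=(zI-K)^{-1}u,\qquad y^*=w^*(zI-H)^{-1},\qquad m_K(z)=u^*x,\qquad m_H(z)=y^*w. \tag{3.1}$$

Both $m_H$ and $m_K$ are rational functions asymptotic to $1/z$ at infinity. From $Kx=zx-u$ and $y^*H=zy^*-w^*$ we obtain

$$L(xy^*)=xw^*-uy^*,\qquad \langle R,L(xy^*)\rangle=\sigma\big(m_K(z)-m_H(z)\big). \tag{3.2}$$

Moreover $xw^*=\sigma^{-1}(xu^*)R$ and $uy^*=\sigma^{-1}R(wy^*)$. Thus $xy^*$ is a direction of the kind allowed in Lemma 2.5. For some $z$ it changes $f$ to first order, unless $m_H\equiv m_K$. In the exceptional case the two functions share a pole, and that pole supplies the required null vector.

**LEMMA 3.3.** *If $m_H$ and $m_K$ have a common pole, there is an $X$ with $LX=0$ and $q(X)<0$.*

*Proof.* Let $\theta$ be the pole, and let $P_H,P_K$ be the spectral projectors of $H,K$ at $\theta$. Since $\theta$ is a pole of both functions, $P_Hw\ne0$ and $u^*P_K\neq0$.

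Let $s_H,s_K$ be the orders of the largest Jordan blocks of $H,K$ at $\theta$, and let $s=\min(s_H,s_K)$. Suppose $(K-\theta I)^sa=0$ and $c^*(H-\theta I)^s=0$. Then

$$X=\sum_{i=0}^{s-1}(K-\theta I)^i\,a\,c^*(H-\theta I)^{s-1-i}$$

satisfies $LX=0$, because the resulting sum telescopes.

If $s=s_H$, take $c^*=(P_Hw)^*P_H$. Since $s_K\ge s$, we may choose $a$ with $(K-\theta I)^{s-1}a\ne0$. The vectors $(K-\theta I)^ia$, $0\le i<s$, are then independent. The coefficient of the last one in $Xw$ is $c^*w=\|P_Hw\|^2$, so $Xw\neq0$.

If $s=s_K$, take $a=P_KP_K^*u$ and choose $c$ with $c^*(H-\theta I)^{s-1}\ne0$. The rows $c^*(H-\theta I)^i$, $0\le i<s$, are independent. The coefficient of the last one in $u^*X$ is $u^*a=\|P_K^*u\|^2$, so $X^*u\ne0$.

In either case

$$q(X)=-\|X^*R\|_F^2-\|RX^*\|_F^2\le-\sigma^2\big(\|X^*u\|^2+\|Xw\|^2\big)<0.\qquad\square$$

**THEOREM 3.4.** *Let $A$ be any complex square matrix, and let $\mathcal S\in\mathcal G_b$ be a subspace that is not invariant. There are a real analytic curve $\mathcal S_t$ in $\mathcal G_b$ with $\mathcal S_0=\mathcal S$, a number $\gamma>0$, and $j\in\{1,2\}$ such that*

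$$f(\mathcal S_t)=f(\mathcal S)-\gamma t^j+O(|t|^{j+1}).$$

*Consequently the local minimizers of $f$ on $\mathcal G_b$ are exactly the invariant subspaces.*

*Proof.* Suppose first that $\mathcal S$ contains no eigenvector of $A$.

If $m_H\not\equiv m_K$, choose $z$ outside the spectra of $H$ and $K$ with $m_H(z)\ne m_K(z)$, and apply Lemma 2.5 to $X=xy^*$. By (3.2) the linear term in (2.4) is nonzero. Restricting $t$ to a suitable line through $0$ gives the assertion with $j=1$.

If $m_H\equiv m_K$, the common function is nonzero and vanishes at infinity, so it has a pole. Apply Lemma 2.5 to the matrix $X$ of Lemma 3.3. The linear term in (2.4) vanishes and $q(X)<0$. Restricting $t$ to a line on which $\operatorname{Re}(\omega t^2)\le0$ gives the assertion with $j=2$.

In general, let $\mathcal N$ be the largest invariant subspace contained in $\mathcal S$, and let $\hat A$ be the compression of $A$ to $\mathcal N^\perp$. For any $\mathcal W\subset\mathcal N^\perp$, the residual of $\mathcal N\oplus\mathcal W$ for $A$ is the residual of $\mathcal W$ for $\hat A$, bordered by zero columns. The subspace $\mathcal S\cap\mathcal N^\perp$ is nonzero, and by the maximality of $\mathcal N$ it contains no eigenvector of $\hat A$. Apply the case already proved to it, and add $\mathcal N$ to each subspace of the curve. □

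We can now answer the question posed in the introduction.

**THEOREM 3.5.** *Let $A$ be any complex square matrix, and let $v\in\mathbf C^n$ be admissible with $r(v)\ne0$. Then either the gradient of $\|r\|^2$ at $v$ is nonzero, or its Hessian at $v$ has a negative eigenvalue. In particular, $\|r\|$ has no false minimum among complex starting vectors.*

*Proof.* We may assume $\|v\|=1$. The subspace $\mathcal K_k(A,v)$ contains no eigenvector, so the curve in Theorem 3.4 comes directly from Lemma 2.5. By Lemma 2.6 it lifts to a curve of starting vectors with

$$\|r(v(t))\|^2=\|r(v)\|^2-\gamma t^j+O(|t|^{j+1}).$$

If the gradient vanishes, then $j=2$, and the Hessian form takes the value $-2\gamma$ at $v'(0)$. □

The local result has two global consequences.

**COROLLARY 3.6.** *Let $A$ be any complex square matrix.*

*(1) Every $\mathcal S\in\mathcal G_b$ that is not invariant is joined to an invariant subspace by a continuous path in $\mathcal G_b$ along which $f$ decreases strictly.*

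*(2) The steepest descent flow of $f$ on the Grassmann manifold converges to an invariant subspace from almost every initial subspace.*

*Proof.* Identify a subspace with its orthogonal projector $P$. Then $\mathcal G_b$ is a compact real algebraic set, and $f=\|(I-P)AP\|_F^2$ is a polynomial. A continuous semialgebraic function on a compact semialgebraic set becomes, after a homeomorphism, affine on each simplex of a finite complex [8, Chapter 4]. A point of this complex that is not a local minimizer lies in a closed simplex having a vertex of lower value. Move along the segment to that vertex and repeat. The process ends at a local minimizer, where $f=0$ by Theorem 3.4. This proves (1).

Every trajectory of an analytic gradient flow on a compact manifold converges to a stationary point [14]. The time-one map of the flow is a diffeomorphism. At a stationary point with $f>0$, its derivative $\exp(-\operatorname{Hess}f)$ has an eigenvalue greater than one, by Theorem 3.4. For a diffeomorphism, the points whose iterates converge to such fixed points form a set of measure zero [12]. This proves (2). □

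**Remark 1.** For $b=1$ the path in (1) consists of ranges of Arnoldi factorizations. It may pass through factorizations in which $H$ is reduced, so it is not claimed to be a path of admissible starting vectors.

## 4. The Depth of the Saddles

In this section all variations of the subspace are allowed. With the notation of (2.3), define the slope and the least curvature at $\mathcal S$ by

$$g(\mathcal S)=\max_{\|X\|_F=1}2|\langle R,LX\rangle|,\qquad h(\mathcal S)=\min_{\|X\|_F=1}Q(X).$$

Since $Q(X)+Q(iX)=2q(X)$, we have $h(\mathcal S)\le q(X)/\|X\|_F^2$ for every $X\ne0$.

The Jordan chains in Lemma 3.3 give no uniform estimate. To obtain one, we work at a point where $m_H$ is large but the resolvent of $H$ is under control.

**LEMMA 4.1.** *Suppose $\|H\|\le1$ and $\Lambda>0$. There is a point $z$ outside the spectrum of $H$ with*

$$|m_H(z)|=\Lambda,\qquad \|(zI-H)^{-1}\|\le\Lambda(2\Lambda+1)^{k-1}.$$

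*Proof.* Let $\Omega$ be the component of $\{|m_H|<\Lambda\}$ on the Riemann sphere that contains $\infty$. Its boundary is nonempty because $m_H$ has a pole. The function $m_H(z)^k\det(zI-H)$ is holomorphic on $\Omega$, continuous on its closure, and equal to $1$ at $\infty$. By the maximum principle there is a boundary point $z$ with

$$|m_H(z)|=\Lambda,\qquad|\det(zI-H)|\ge\Lambda^{-k}.$$

Since $\|(zI-H)^{-1}\|\ge\Lambda$, we have $|z|\le1+1/\Lambda$. Therefore

$$\|(zI-H)^{-1}\|\le\frac{\|zI-H\|^{k-1}}{|\det(zI-H)|}\le(2+1/\Lambda)^{k-1}\Lambda^k.\qquad\square$$

**THEOREM 4.2.** *Let $\|A\|\le1$. Every $k$-dimensional complex subspace with $\sigma=\|R\|>0$ satisfies*

$$\max\{g(\mathcal S),\,-h(\mathcal S)\}\ge(\sigma/9)^{2k}.$$

*Proof.* Take $z$ from Lemma 4.1 with $\Lambda=4/\sigma$. Let $y$ be as in (3.1), and put $\eta=\|y\|$. Since $\sigma\le1$, we have $\eta\le(9/\sigma)^k$.

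Suppose first that some unit vector $a$ satisfies $\|(zI-K)a\|\le1/\eta$. For $X=ay^*$ we have $LX=aw^*-(zI-K)ay^*$. Hence

$$\|LX\|_F\le2,\qquad\|RX^*\|_F=\|Ry\|\ge\sigma|m_H(z)|=4,\qquad\|X\|_F=\eta,$$

and $h(\mathcal S)\le-12/\eta^2$.

Otherwise $zI-K$ is nonsingular and the vector $x$ of (3.1) has $\|x\|<\eta$. Put $X=xy^*$, so that $\|X\|_F\le\eta^2$. If $|m_K(z)-m_H(z)|\ge1/\sigma$, then (3.2) gives $g(\mathcal S)\ge2/\eta^2$. If not, then $|m_K(z)|\ge3/\sigma$, and

$$\|LX\|_F\le2\eta,\qquad\|X^*R\|_F=\eta\|R^*x\|\ge\eta\sigma|m_K(z)|\ge3\eta.$$

In this case $q(X)\le-5\eta^2$ and $h(\mathcal S)\le-5/\eta^2$. □

Thus a subspace with $g\le\delta$ and $h\ge-\delta$ has $\|R\|\le9\delta^{1/(2k)}$, whatever the order of $A$ and the conditioning of its eigenvectors. The exponent cannot be improved.

**THEOREM 4.3.** *For every $k$ and $0<\sigma\le(2k)^{-1/2}$ there are a matrix of order $3k$ and norm one, and a $k$-dimensional Krylov subspace, with*

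$$\|R\|=\sigma,\qquad g(\mathcal S)=0,\qquad h(\mathcal S)\ge-k\sigma^{2k}.$$

*Proof.* Let $A$ be zero except for the subdiagonal

$$\underbrace{1,\dots,1}_{k-1},\ \sigma,\ \underbrace{1,\dots,1}_{k},\ \underbrace{\sigma,\dots,\sigma}_{k-1},$$

and let $\mathcal S=\mathcal K_k(A,e_1)$. Then $M=0$ and $R=\sigma e_1e_k^T$. Since $K^*e_1=0$ and $He_k=0$, we have $K^*R-RH^*=0$, so $g=0$. Also

$$Q(X)=\|LX\|_F^2-\sigma^2\|e_1^TX\|^2-\sigma^2\|Xe_k\|^2.$$

Each entry of $LX$ involves only one diagonal of the $2k\times k$ matrix $X$. We may therefore treat each diagonal $\xi_j=X_{j+\ell,j}$ separately.

- If $\ell\le0$, the differences $\xi_j-\xi_{j+1}$ and the number $\xi_k$ are entries of $LX$. Every $\xi_j$ is a sum of at most $k$ of them. The two negative terms are thus at most $2k\sigma^2$ times the sum of their squared moduli, and the contribution is nonnegative.
- If $0<\ell<k$, the only negative term is $-\sigma^2|\xi_k|^2$. It is cancelled by the entry $\sigma\xi_k$ of $LX$.
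- If $\ell=k$, the numbers $\epsilon_j=\sigma\xi_j-\xi_{j+1}$, $j<k$, are entries of $LX$, and $\xi_k=\sigma^{k-1}\xi_1-\sum_j\sigma^{k-1-j}\epsilon_j$. Hence $\sigma^2|\xi_k|^2\le k\sigma^{2k}|\xi_1|^2+\sum_j|\epsilon_j|^2$, and the contribution is at least $-k\sigma^{2k}|\xi_1|^2$.
- If $\ell>k$, there is no negative term.

Summing gives $Q(X)\ge-k\sigma^{2k}\|X\|_F^2$. □

## 5. Descent by Polynomial Filters

Theorem 3.5 permits any change of the starting vector, whereas one implicit restart permits only a filter of degree at most $p$. For Hermitian matrices this restriction is harmless once $p\ge2k$.

**THEOREM 5.1.** *Let $A$ be Hermitian and let $v$ be admissible with $r(v)\ne0$. Then one of the following holds.*

*(1) For some $1\le j\le2k$, the filter $1+t\lambda^j$ changes $\|r\|$ to first order in the real parameter $t$.*

*(2) The vector $v$ is a sum of eigenvectors for exactly $2k$ eigenvalues $\lambda_1<\dots<\lambda_{2k}$, and*

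$$\|r(v)\|=\tfrac12\sum_{i=1}^k(\lambda_{2i}-\lambda_{2i-1}).$$

*In either case some filter of degree at most $2k$ reduces $\|r\|$.*

*Proof.* Run the Lanczos process to termination. It gives vectors $v_i$ and a real symmetric tridiagonal matrix $T$ with positive subdiagonal entries $\beta_i$, where $\beta_k=\|r\|$. Apply the notation of (2.1) and (3.1) to $T$, with $u=e_1$ and $w=e_k$.

Let $\pi_i$ be the minimum of $\|\phi(A)v\|$ over monic $\phi$ of degree $i$. By [16, Theorem 2.7], $\beta_k=\pi_k/\pi_{k-1}$, and the minimizing vector is $\pi_iv_{i+1}$. Replace $v$ by $(I+tA^j)v$. The variation of the minimizing polynomial does not affect the first derivative, so $\log\pi_i$ has derivative $(T^j)_{i+1,i+1}$ at $t=0$. The derivative of $\log\beta_k$ is therefore

$$\delta_j=(T^j)_{k+1,k+1}-(T^j)_{kk}.$$

Taking Schur complements in $zI-T$ gives, for large $z$,

$$\sum_{j\ge1}\delta_jz^{-j-1}=\frac{m_K(z)-m_H(z)}{1-\beta_k^2m_H(z)m_K(z)}.$$

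If (1) fails, it follows that $e_1^TK^je_1=e_k^TH^je_k$ for $0\le j\le2k$. Then $\|\phi(K)e_1\|=\|\phi(H)e_k\|$ for all $\phi$ of degree at most $k$, so the unreduced matrix $K$ has order $k$. These moments also determine the Lanczos coefficients. Hence $K$ is $H$ with its rows and columns reversed.

Thus $T$ has order $2k$ and commutes with the reversal matrix $J$. Such persymmetric matrices are treated in [5]. Each eigenvector of $T$ is an eigenvector of $J$. For the real unit eigenvector belonging to $\lambda_i$, the product of the first and last components is

$$\frac{\beta_1\cdots\beta_{2k-1}}{\prod_{l\ne i}(\lambda_i-\lambda_l)},$$

which has sign $(-1)^i$. Consequently $2\beta_k=\operatorname{tr}(TJ)=\sum_i(-1)^i\lambda_i$, and (2) holds. A filter whose roots are $k$ of the $\lambda_i$ then gives $r=0$. □

In particular, every positive stationary value of the Lanczos residual norm is half an alternating sum of $2k$ eigenvalues. For general matrices no degree depending only on $k$ is sufficient.

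**THEOREM 5.2.** *For all $k,p\ge1$ there are a matrix of order $k+p+1$ and an admissible $v$ such that*

$$\|r(\psi(A)v)\|>\|r(v)\|>0$$

*for every nonconstant polynomial $\psi$ of degree at most $p$.*

*Proof.* Let $n=k+p+1$ and take the truncated creation operator, $Ae_j=\sqrt j\,e_{j+1}$ for $j<n$ and $Ae_n=0$. Let $v=e_1$, so that $\|r(v)\|^2=k$.

The space $\mathcal K_k(A,\psi(A)v)$ has dimension $k$ and lies in $\operatorname{Span}\{e_1,\dots,e_{n-1}\}$, where $A^*A-AA^*$ acts as the identity. For an orthonormal basis $V$ of this Krylov space,

$$\|r\|^2=\|AV\|_F^2-\|V^*A^*V\|_F^2=k+\|(I-VV^*)A^*V\|_F^2.$$

The last term vanishes only if the space is invariant under $A^*$. The only such space of dimension $k$ is $\operatorname{Span}\{e_1,\dots,e_k\}$, and it does not contain $A^{k-1}\psi(A)e_1$ when $\psi$ is nonconstant. □

A restart strategy with fixed $p$ that works for every matrix must therefore let the residual rise at times. A stationary iteration does so. Sorensen's analysis of it [16, Theorem 5.1] assumes a gap in the values of $|\psi|$ on the spectrum. Averaging over the shift gives a bound without that assumption. The proof uses the classical formula for the degree of a holomorphic curve as the integral of its curvature [11].

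For an admissible $v$ and a shift $\mu$ outside the spectrum, put $r_d(\mu)=r((A-\mu I)^dv)$. This is the residual after $d$ implicit restarts with $p=1$, which require $k+d$ products with $A$ and $O(k)$ stored vectors.

**THEOREM 5.3.** *Let $A$ be any complex square matrix with $\|A\|\le\rho$, where $\rho>0$, and let $v$ be admissible. If $\mu\in\mathbf C$ is drawn with density $3\rho^2/\big(\pi(\rho+|\mu|)^4\big)$, then*

$$\mathbf E\,\|r_d(\mu)\|^2\le\frac{3k\rho^2}{d+1},\qquad d=0,1,2,\dots$$

*Proof.* Put $B=A-\mu I$, and let $V_0$ be a basis of $\mathcal K_k(A,v)$. Let $P$ and $P_+$ be the orthogonal projectors onto the ranges of $B^dV_0$ and $W=B^{d+1}V_0$. Define

$$\tau(\mu)=\|(I-P_+)B^{-1}P_+\|_F.$$

We have $BP=P_+BP$ and $P=B^{-1}P_+BP$. Since the projectors have equal rank, $\|(I-P)P_+\|_F=\|(I-P_+)P\|_F$. Therefore

$$\|r_d\|=\|(I-P)BP\|_F\le\|B\|\,\|(I-P_+)P\|_F\le(\rho+|\mu|)^2\tau. \tag{5.4}$$

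Let $D(\mu)=\det W^*W$. Since $W'=-(d+1)B^{-1}W$, differentiation gives

$$\tfrac14\Delta\log D=\operatorname{tr}\big[(W^*W)^{-1}(W')^*(I-P_+)W'\big]=(d+1)^2\tau^2.$$

By the Cauchy–Binet formula, $D$ is a sum of squared moduli of polynomials in $\mu$ of degree at most $k(d+1)$. Dividing these polynomials by their greatest common divisor does not change $\Delta\log D$ outside a finite set. The resulting sum $D_0$ is positive everywhere.

If $\ell\le k(d+1)$ is the largest remaining degree, the radial derivative of $\log D_0$ on $|\mu|=s$ is $2\ell/s+O(s^{-2})$. Green's theorem then gives, for the integral over the plane,

$$(d+1)^2\int_{\mathbf C}\tau^2=\pi\ell\le\pi k(d+1).$$

By (5.4), $\mathbf E\|r_d\|^2\le(3\rho^2/\pi)\int_{\mathbf C}\tau^2$, and the result follows. □

**Remark 2.** The rate is slow, but it involves neither the order of $A$ nor its eigenvectors. For the full QR iteration, the shift strategies of [3] converge much faster under a bound on the eigenvector condition number.

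## 6. Real Starting Vectors

For a real symmetric matrix, $\|r(v)\|$ depends only on the norms of the components of $v$ in the eigenspaces. Any complex vector near a real $v$ has the same component norms as some real vector near $v$. Theorem 3.5 therefore excludes false minima among real vectors in this case.

For nonsymmetric matrices the complex field is essential, even when all the eigenvectors are real.

**THEOREM 6.1.** *For every $k$ there is a nonempty open set of real matrices of order $k+2$, with real simple eigenvalues, for which $\|r\|$ has a false minimum among real starting vectors.*

*Proof.* For $k=1$ take

$$A_1=\begin{pmatrix}0&-107&-44\\1&0&0\\0&39&18\end{pmatrix},\qquad\det(zI-A_1)=(z-5)(z-6)(z-7).$$

At $v=e_1$ we have $\|r\|=1$, $H=0$ and $K^Te_1=0$, so the linear term in (2.3) vanishes. For real $X=(\xi_1,\xi_2)^T$ the quadratic term is

$$Q_1(X)=1733\xi_1^2+1492\xi_1\xi_2+323\xi_2^2.$$

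It is positive definite, since $1733\cdot323-746^2=3243$.

For general $k$, place $A_1$ in the lower right corner of a matrix $A$ of order $k+2$. Set $a_{jj}=50+j$ and $a_{j+1,j}=\epsilon$ for $j<k$, and let the other entries be zero. The matrix is block lower triangular, and its eigenvalues are real and simple.

At $\mathcal S=\operatorname{Span}\{e_1,\dots,e_k\}$ we have $R=e_1e_k^T$, $He_k=0$ and $K^Te_1=0$. The linear term in (2.3) therefore vanishes for every $\epsilon$. When $\epsilon=0$, a real matrix $X$ with columns $X_1,\dots,X_k$ gives

$$Q(X)=Q_1(X_k)+\sum_{j<k}\Big(\|(K-(50+j)I)X_j\|^2-(e_1^TX_j)^2\Big).$$

This form is positive definite because $\|K\|<43$, and it remains so for small $\epsilon>0$. Then $\mathcal S$ is a strict local minimizer of $f$ among real subspaces.

For such $\epsilon$ the matrix $A$ is unreduced Hessenberg. Hence $e_1$ is admissible, and $\mathcal K_k(A,v)=\mathcal S$ only when $v$ is a multiple of $e_1$. It follows that $e_1$ is a strict local minimizer of $\|r\|$ on the real unit sphere, with value $1$.

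On the boundary of a small closed neighborhood of $e_1$ in that sphere, the minimum of $\|r\|$ exceeds $1$. For all nearby real matrices, the minimum over this neighborhood is therefore positive and attained in the interior. Their eigenvalues remain real and simple. □

## 7. Conclusions

The program of forcing the Arnoldi residual to zero meets no local obstruction over the complex field. Every nonzero residual can be reduced, to first or second order, by a small change of the starting vector. Obstructions do appear when the vector must be real, or when the change must be made by one filter of fixed degree.

Several questions remain. Theorem 4.2 allows variations that leave the set of Krylov subspaces, and we have no uniform estimate for variations within it. We do not know whether the degree $2k$ in Theorem 5.1 is the least that always permits descent, or whether Theorem 5.3 has an analogue for real double shifts and even $k$. Finally, the residual does not distinguish wanted from unwanted eigenvalues. A merit function that makes this distinction and still has no false minima would be of practical interest.
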